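\documentclass[11pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage[square,numbers]{natbib}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{The Price of Monotone Improvement in Derivative-Free Optimization of Noisy Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study derivative-free methods in which every evaluated point, including those needed only for gradient estimation, must be at least as good as the previous one. We determine the cost of this requirement for functions of $n$ inputs with an $L$-Lipschitz gradient. With noise bounded by $\delta$, the smallest gradient norm that a deterministic monotone method can guarantee has exact order $\sqrt{L\delta\,n\ln n}$. The lower bound allows infinitely many evaluations, and the upper bound extends to noisy constraints without ever violating them. If the last $n+1$ points must also satisfy a duality constraint, as in dual real-time optimization, the exact order becomes $n^{3/4}\sqrt{L\delta}$. It is attained by an explicit scheme with one evaluation per iteration. Finally, with Gaussian noise of variance $\sigma^2$, reaching an optimality gap $\epsilon_f$ on well-conditioned convex functions takes $n^3\sigma^2/\epsilon_f^2$ evaluations up to logarithms, which is $n$ times the number needed without monotonicity. We also determine how this factor disappears when small deteriorations are tolerated.
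\end{abstract}

%=====================================================================
\section{Introduction}

Derivative-free optimization (DFO) methods minimize a function of $n$ inputs from its values alone. Most of them distinguish between iterates, which should be good, and sample points, which only need to be informative. Real-time optimization (RTO) of an industrial process does not allow this distinction. There, each evaluation is a period of plant operation, and its cost is paid whatever its purpose.

Dual RTO schemes respond by estimating the gradient from the last $n+1$ operating points. A {\it duality constraint} restricts the next point so that the next estimate will also be accurate \cite{Brdys,MCB,M13}. Marchetti and Bonvin \cite{MB} recently compared the error bounds that can serve in such a constraint, among them the {\it radial bound} for truncation and the {\it l-min bound} for noise, and built a DFO scheme on them. They note that monotone convergence results for exact gradients do not carry over to noisy functions, and they leave convergence guarantees and constrained problems for future work.

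Ideally, every experiment should be feasible and should improve on the previous one. Bunin et al.\ \cite{BFB1} and Marchetti et al.\ \cite{MFB} prove convergence with these two properties when exact gradients are available. For the version of \cite{BFB1} with noise and estimated gradients, \cite{BFB2} establishes feasibility and leaves convergence open.

In the DFO literature, forward finite differences (FFD) are known to estimate an $L$-Lipschitz gradient to within $2\sqrt{nL\delta}$ under noise bounded by $\delta$ \cite{Berahas}. Trust-region methods reach gradient norms of this order in $n$ and $\delta$ \cite{CSS}, and complexity bounds exist for variants with one or two evaluations per iteration \cite{CS,CSS}. Under stochastic noise of fixed variance, order $n^2/\epsilon_f^2$ evaluations are needed to reach an optimality gap $\epsilon_f$ on smooth strongly convex functions \cite{Shamir}. None of these results asks for improvement at sample points or rejected trial points. A price of monotonicity is known for bandits whose scalar {\it input} must be monotone \cite{Chen}. We know of no corresponding result for the objective {\it value}.

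In this paper, we show that the conflict between learning and improving can be resolved, and we determine at what price. After an initialization, a method can keep learning the gradient while decreasing the true objective at every evaluation, until the gradient norm has order $\sqrt{L\delta\,n\ln n}$. No deterministic monotone method can do better, however many evaluations it makes. On strongly convex functions with condition number $\kappa$, the attainable gap after an FFD initialization has exact order $\kappa\,\delta\,n\ln n$, whereas unrestricted search attains order $\delta$. The reason is that an excursion in a new direction is safe only if the slope in that direction is already roughly known. Its amplitude has to be built up by about $\ln n$ doublings, and each doubling uses up an amount of descent comparable to $\delta$.

We then turn to dual schemes. We give a monotone scheme that obeys the duality constraint of Algorithm~1a in \cite{MB} and reaches gradient norm $43\,n^{3/4}\sqrt{L\delta}$, and we prove that the exponent $3/4$ is optimal. Finally, for Gaussian noise of variance $\sigma^2$ and a tolerated deterioration $\tau\le\epsilon_f/\sqrt n$, we show that the optimal number of evaluations is $n\sigma^2/(\tau+\epsilon_f/n)^2$ up to logarithms.

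Section~\ref{sec:prelim} collects definitions and tools. Section~\ref{sec:bounded} treats bounded noise, without and with constraints. Duality constraints are the subject of Section~\ref{sec:dual}, and Gaussian noise that of Section~\ref{sec:gauss}. Section~\ref{sec:concl} concludes.

%=====================================================================
\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The input is $u\in\R^n$ with $n\ge2$, the coordinate vectors are $e_1,\dots,e_n$, and $\|\cdot\|$ is the Euclidean or spectral norm. A function is {\it $L$-smooth} if its gradient is $L$-Lipschitz on $\R^n$. Its first-order Taylor remainder for a step $s$ is then at most $\frac L2\|s\|^2$ in absolute value. We write $f^\star=\inf f$, and $\Delta$ is an upper bound on $f(u_0)-f^\star$. If $f$ is $\mu$-strongly convex, then $\kappa=L/\mu$ and
\begin{equation}\label{eq:PL}
\|\nabla f(u)\|^2\ge 2\mu\,(f(u)-f^\star).
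\end{equation}
The letters $c,C$ and the symbols $O,\Theta$ refer to absolute constants. We set
\[
J=1+\lceil\tfrac12\log_2 n\rceil,\qquad\text{so that}\quad J\ge2,\quad \sqrt n\le 2^{J-1}<2\sqrt n .
\]

\subsection{Assumptions and Definitions}

\begin{Assumption}[Smoothness and Bounded Noise]\label{as:main}
The function $f$ is $L$-smooth, and each measurement $\tilde f(u)$ satisfies $|\tilde f(u)-f(u)|\le\delta$. The constants $L,\delta>0$ are known.
\end{Assumption}

This assumption is in force throughout Sections~\ref{sec:bounded} and~\ref{sec:dual}. No first move can be guaranteed to improve without some information, so we allow an initialization, as in \cite{MB}.

\begin{Definition}[Monotone Method]
A method first takes measurements at finitely many prescribed points, including $u_0$. It then evaluates $u_1,u_2,\dots$, where each point is a deterministic function of all previous data, and it may stop. It is monotone on $f$ if $f(u_{k+1})\le f(u_k)$ for every $k\ge0$ and all admissible noise. It is monotone if this holds on every $L$-smooth $f$.
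\end{Definition}

Evaluation counts will exclude the initialization, which uses $n+1$ points in our methods. In particular, FFD with step $2\sqrt{\delta/L}$ gives a vector $g_0$ with
\begin{equation}\label{eq:ffd}
\|g_0-\nabla f(u_0)\|\le2\sqrt{nL\delta}.
\end{equation}

\begin{Definition}[Noise Floor]
The noise floor of a family of methods is the infimum of the $\epsilon$ for which one of them reaches a point with $\|\nabla f(u_k)\|\le\epsilon$, for every $L$-smooth $f$ that is bounded below and all admissible noise.
\end{Definition}

\subsection{Tools for the Lower Bounds}

A monotone method must be safe on every function that it cannot distinguish from the true one.

\begin{Lemma}\label{lem:pert}
Let a method generate $u_0,u_1,\dots$ from exact values of $f$. Suppose that it is monotone on $f+p$, and that $|p|\le\delta$ at all points measured up to and including $u_k$. Then
\[
p(u_{k+1})-p(u_k)\le f(u_k)-f(u_{k+1}).
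\]
\end{Lemma}

\begin{proof}
Run the method on $f+p$ with the noise $-p$, clipped to $[-\delta,\delta]$. It receives the same data and therefore moves from $u_k$ to $u_{k+1}$.
\end{proof}

The lemma remains valid if the method receives additional information that is common to $f$ and $f+p$. The next family hides a direction $v$ inside a ball of radius $R$.

\begin{Lemma}\label{lem:bump}
For $\|v\|\le1$, let
\[
F_v(u)=\frac L4\|u\|^2+\frac{LR}{40}\,\chi(u)\,v\T u,\qquad \chi(u)=\bigl(1-\|u\|^2/R^2\bigr)_+^3 .
\]
The Hessian of $F_v$ has its eigenvalues in $[L/4,3L/4]$, and $|F_v-F_0|\le LR^2/40$. If $\|v\|=1$, then $F_v^\star\le-LR^2/1700$.
\end{Lemma}

\begin{proof}
Differentiation gives $\|\nabla\chi\|\le2/R$ and $\|\nabla^2\chi\|\le6/R^2$. Hence the Hessian of $\chi(u)v\T u$ has norm at most $10/R$. The second claim is immediate. For the last one, evaluate $F_v$ at $-Rv/20$.
\end{proof}

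We also use four published results.
\begin{itemize}
\item[(F1)] Every $m$-dimensional central section of a cube $[-1,1]^N$ has volume at least $2^m$ \cite{Vaaler}. Equivalently, if $A\in\R^{N\times m}$ has rank $m$, the set $\{v:\|Av\|_\infty\le1\}$ has volume at least $2^m\det(A\T A)^{-1/2}$.
\item[(F2)] The nonincreasing sequences of length $T$ with values in an interval of length $V$ can be covered by at most $e^{C_0V/\eta}$ Euclidean balls of radius $\eta\sqrt T$, where $C_0$ is absolute \cite[Theorem~2.7.5]{vdVW}.
\item[(F3)] If $v$ is uniform on the unit sphere of $\R^n$, $\|a\|=1$ and $0\le t<1$, then $\mathbb P(a\T v\ge t)\le e^{-nt^2/2}$ \cite[Lemma~2.2]{Ball}.
\item[(F4)] For the same $v$ and any $1$-Lipschitz $\Phi$, we have $\mathbb P(|\Phi(v)-\mathbb E\Phi(v)|\ge t)\le2e^{-cnt^2}$ \cite[Theorem~5.1.4]{Vershynin}. In particular, $\Phi(v)$ has variance $O(1/n)$.
\end{itemize}

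%=====================================================================
\section{Monotone Optimization with Bounded Noise}\label{sec:bounded}

\subsection{The Zigzag Sweep}

Algorithm~\ref{alg:sweep} advances from $x$ to $x+\rho d$ along a descent direction $d$. On the way, it makes $J$ excursions for each input. Each excursion follows a direction $w$ that is nearly tangent to the level set. The measured slope is used to correct $w$, after which the next excursion can be twice as long. This refinement resembles the bisection of gradient ratios in comparison-based methods (see, e.g., \cite{RM}), whose trial points need not improve the objective.

\begin{algorithm}[ht]
\caption{Zigzag Sweep}\label{alg:sweep}
\begin{description}
\item[Input:] The current point $x$ with its measurement, a gradient estimate $g$, a unit vector $d$, and a length $\rho$.
\item[1.] Set $G=-g\T d$, $\ \gamma=\rho/(2nJ)$, $\ \beta=g/G$, and $z=x+\gamma d$.
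\item[2.] For $i=1,\dots,n$ and, for each $i$, for $j=0,\dots,J-1$:
\begin{itemize}
\item[(a)] Set $w=e_i+\beta_id$ and $h=2^j\gamma$. Evaluate at $z+hw$, then at $z+\gamma d$.
\item[(b)] Set $p_i=h^{-1}\bigl[\tilde f(z+hw)-\frac12\tilde f(z-\gamma d)-\frac12\tilde f(z+\gamma d)\bigr]$.
\item[(c)] If $j<J-1$, set $\beta_i\leftarrow\beta_i+p_i/G$.
\item[(d)] Set $z\leftarrow z+2\gamma d$.
\end{itemize}
\item[3.] Return $x^+=x+\rho d$ and $g^+=p-\rho^{-1}\bigl(\tilde f(x^+)-\tilde f(x)\bigr)\beta$.
\end{description}
\end{algorithm}

The point $z-\gamma d$ in Step~2(b) has already been measured. A sweep thus makes $2nJ$ evaluations, the last one at $x^+$.

\begin{Lemma}\label{lem:sweep}
Suppose that
\begin{equation}\label{eq:hyp}
\|g\|\le2G,\qquad \|g-\nabla f(x)\|\le\frac G{10},\qquad \sqrt{\frac{2nJ\delta}L}\le\rho\le\frac G{200L}.
\end{equation}
Then:
\begin{itemize}
\item[(i)] Every evaluation of the sweep decreases $f$, and $f(x)-f(x^+)\ge\frac78G\rho$.
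\item[(ii)] All evaluated points lie within distance $2\rho$ of the segment $[x,x^+]$.
\item[(iii)] $\|g^+-\nabla f(x^+)\|\le15L\rho$. The same bound holds for any other $L$-smooth function measured at the same points with noise at most $\delta$, if its measurements are used in Steps~2(b) and~3, with $\beta$ unchanged.
\end{itemize}
\end{Lemma}

\begin{proof}
Put $\omega=L\rho$. By \eqref{eq:hyp}, $\omega\le G/200$ and $\delta\le\omega\gamma$. For $z\in[x,x^+]$, we have
\begin{equation}\label{eq:seg}
\|\nabla f(z)-g\|\le G/8,\qquad q(z):=-d\T\nabla f(z)\in[\tfrac78G,\tfrac98G].
\end{equation}

{\bf 1.} Fix $i$, and write $\pi=w\T\nabla f(z)$ for the true slope of an excursion. We show by induction that, at excursion $j$,
\begin{equation}\label{eq:ind}
|\beta_i|\le3-2^{-j},\qquad |\pi|\le\tfrac38\,2^{-j}G .
\end{equation}
For $j=0$, we have $|\beta_i|\le2$, $\|w\|\le3$ and $g\T w=0$, so \eqref{eq:ind} follows from \eqref{eq:seg}.

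Assume \eqref{eq:ind} for some $j$. Since $\|w\|\le4$ and $h\le2\sqrt n\gamma$,
\begin{equation}\label{eq:rem}
\tfrac L2\bigl(h^2\|w\|^2+\gamma^2\bigr)\le\tfrac L2(64n+1)\gamma^2\le9\omega\gamma .
\end{equation}
Taylor expansion about $z$ therefore gives
\begin{equation}\label{eq:perr}
|p_i-\pi|\le(2\delta+9\omega\gamma)/h\le11\omega\,2^{-j}.
\end{equation}
Thus $|p_i|\le2^{-j-1}G$, which yields the first inequality of \eqref{eq:ind} for $j+1$. The corrected direction has slope $\pi-p_iq(z)/G$ at $z$. Advancing $z$ by $2\gamma d$ changes this slope by at most $8L\gamma\le4\omega2^{-j}$. The next slope is therefore bounded in absolute value by
\[
\tfrac18|\pi|+\tfrac98|p_i-\pi|+4\omega2^{-j}\le\bigl(\tfrac3{64}G+17\omega\bigr)2^{-j}\le\tfrac3{16}\,2^{-j}G ,
\]
which completes the induction.

{\bf 2.} By \eqref{eq:seg}--\eqref{eq:rem}, both $f(z-\gamma d)-f(z+hw)$ and $f(z+hw)-f(z+\gamma d)$ are at least
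\[
\gamma q(z)-h|\pi|-9\omega\gamma\ge\bigl(\tfrac78-\tfrac38-\tfrac9{200}\bigr)\gamma G>0 .
\]
Integrating $q$ along the segment completes (i). Part (ii) follows from $h\|w\|\le8\sqrt n\gamma\le2\rho$.

{\bf 3.} Let $\phi$ be any $L$-smooth function. Let $z_i$ be the value of $z$ at the last excursion for input $i$, and let $a^\phi$ be the vector with components $\partial_i\phi(z_i)$. With $z_0=x$, and with $\Pi_l$ the projection onto the coordinates $i\ge l$,
\[
a^\phi-\nabla\phi(x)=\sum_{l=1}^n\Pi_l\bigl(\nabla\phi(z_l)-\nabla\phi(z_{l-1})\bigr).
\]
The $z_l$ are ordered along the segment, so $\|a^\phi-\nabla\phi(x)\|\le\omega$. By symmetry, $\|a^\phi-\nabla\phi(x^+)\|\le\omega$.

At the last excursion, \eqref{eq:ind} gives $|a^f_i-\beta_iq(z_i)|\le3G/(8\sqrt n)$. Since $\|a^f\|\le\frac{17}8G$, the final vector $\beta$ satisfies $\|\beta\|\le\frac87(\frac{17}8+\frac38)<3$.

Let $p^\phi$ be computed from the measurements of $\phi$, and let $s=(\tilde\phi(x^+)-\tilde\phi(x))/\rho$. The estimate \eqref{eq:perr} also applies to $\phi$. Moreover, $s$ is the average of $d\T\nabla\phi$ over the segment, up to noise. Hence
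\[
\bigl|p^\phi_i-a_i^\phi-\beta_id\T\nabla\phi(z_i)\bigr|\le\frac{11\omega}{\sqrt n},\qquad
\bigl|s-d\T\nabla\phi(z_i)\bigr|\le\frac\omega2+\frac{2\delta}\rho\le\omega .
\]
It follows that $\|p^\phi-s\beta-\nabla\phi(x^+)\|\le11\omega+3\omega+\omega$, which is (iii).
\end{proof}

\subsection{Upper Bound}

\begin{Theorem}\label{th:upper}
Let $\epsilon\ge320\sqrt{nJL\delta}$. Start from $(x,g)=(u_0,g_0)$, with $g_0$ as in \eqref{eq:ffd}. While $\|g\|>\frac{10}{11}\epsilon$, perform a sweep with $d=-g/\|g\|$ and $\rho=\|g\|/(200L)$, and replace $(x,g)$ by $(x^+,g^+)$.

This method is monotone. If $f$ is bounded below, it stops after at most $560\,nJL\Delta/\epsilon^2$ evaluations, at a point with $\|\nabla f(x)\|\le\epsilon$.
\end{Theorem}

\begin{proof}
If no sweep is made, the claim follows from \eqref{eq:ffd}. Otherwise, $\|g-\nabla f(x)\|\le\|g\|/10$ holds initially. Whenever it holds and a sweep is made, \eqref{eq:hyp} is satisfied, since $G=\|g\|\ge200\sqrt{2nJL\delta}$. By Lemma~\ref{lem:sweep} and \eqref{eq:seg},
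\[
\|g^+-\nabla f(x^+)\|\le0.075\,G,\qquad \|g^+\|\ge(1-0.125-0.075)\,G=0.8\,G .
\]
The relative error thus stays below $1/10$. Consequently, all sweeps are monotone, and $\|\nabla f(x)\|\le\frac{11}{10}\|g\|\le\epsilon$ at termination. Each sweep gives
\begin{equation}\label{eq:gain}
f(x)-f(x^+)\ge\frac{7G^2}{1600L}\ge\frac{\max\{\epsilon,\|\nabla f(x)\|\}^2}{280L},
\end{equation}
which bounds the number of sweeps by $280L\Delta/\epsilon^2$.
\end{proof}

\subsection{Lower Bound}

The next lemma shows that a total descent of order $n\ln n$, in units of the noise level, is not enough to explore all directions. Its determinant estimate is the elliptical potential argument from linear bandits \cite{APS}. The difference is that we charge the growth of the determinant to descent, so the number of evaluations plays no role.

\begin{Lemma}\label{lem:growth}
Let $m=n-1$ and $B=\frac1{16}n\ln n$. For $k\ge0$, let $\Psi_k(v)=\psi_k(|z_k\T v|)$, where $z_k\in\R^m$ and $\psi_k:[0,\infty)\to[0,\infty)$ is convex with $\psi_k(0)=0$. Let $\Psi_0=0$, and let $a_k\ge0$ satisfy $\sum_ka_k\le B$. Suppose that, for all $k$ and all $\|v\|\le1$,
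\begin{equation}\label{eq:growth}
\max_{j\le k}\Psi_j(v)\le2\quad\Longrightarrow\quad\Psi_{k+1}(v)\le\Psi_k(v)+a_k .
\end{equation}
Then there is a unit vector $v$ with $\Psi_k(v)\le2$ for all $k$.
\end{Lemma}

\begin{proof}
If $n\le7$, then $B<1$ and every unit vector qualifies. Let $n\ge8$. Put $k_0=0$, and let $k_j$ be the first index with
\[
A_j:=a_{k_{j-1}}+\dots+a_{k_j-1}>1 .
\]
This defines finitely many indices $k_1,\dots,k_N$, and we put $k_{N+1}=\infty$. Choose a multiple $\zeta_j$ of $z_{k_j}$ such that $\Psi_{k_j}(v)\le1$ if and only if $|\zeta_j\T v|\le1$. By convexity, $|\zeta_j\T v|\le\max\{1,\Psi_{k_j}(v)\}$ for all $v$. Define
\[
V_j=\{v:\ \|v\|\le1,\ |\zeta_i\T v|\le1\text{ for }1\le i\le j\},\qquad W_j=I+\sum_{i=1}^j\zeta_i\zeta_i\T .
\]
Induction with \eqref{eq:growth} shows that every $v\in V_j$ satisfies $\Psi_k(v)\le2$ for $k<k_{j+1}$. If $j<N$, it also satisfies $\Psi_{k_{j+1}}(v)\le1+A_{j+1}$. It therefore suffices to find a unit vector in $V_N$.

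The ellipsoid $\{v\T W_jv\le1\}$ lies in $V_j$, so $\zeta_{j+1}\T W_j^{-1}\zeta_{j+1}\le(1+A_{j+1})^2$. Since $1+(1+A)^2\le e^{2A}$ for $A\ge1$,
\[
\det W_N=\prod_{j=1}^N\bigl(1+\zeta_j\T W_{j-1}^{-1}\zeta_j\bigr)\le e^{2B}.
\]
By (F1), the polytope $P=\{v:\|v\|_\infty\le1,\ |\zeta_j\T v|\le1\text{ for all }j\}$ has volume at least $2^me^{-B}$. The unit ball has volume at most $(2\pi e/m)^{m/2}$, which is smaller because
\[
\frac m2\ln\frac{2m}{\pi e}>\frac{n\ln n}{10}>B\qquad(n\ge8).
\]
Indeed, the ratio of the left side to $n\ln n$ increases with $n$ and exceeds $0.1$ at $n=8$. Hence $P$ is not contained in the unit ball. Being convex and containing $0$, it contains a unit vector, which lies in $V_N$.
\end{proof}

\begin{Theorem}\label{th:lower}
The following statements hold with no limit on the number of evaluations.
\begin{itemize}
\item[(i)] Let $\kappa=L/\mu\ge16$. Consider a method that is initialized by FFD with step $2\sqrt{\delta/L}$, is also told $f(u_0)$ and $\nabla f(u_0)$ exactly, and is monotone on all $L$-smooth, $\mu$-strongly convex quadratics. For one such quadratic and some admissible noise, all its points satisfy
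\[
f(u_k)-f^\star\ge\frac{\kappa\,\delta\,n\ln n}{512},\qquad \|\nabla f(u_k)\|\ge\frac{\sqrt{L\delta\,n\ln n}}{16}.
\]
\item[(ii)] Let $R^2=\delta n\ln n/(16L)$. Consider a method that is monotone on all the functions $F_v$, is initialized outside the open ball $\{\|u\|<R\}$, and is told the objective exactly outside that ball. For some $F_v$ and some admissible noise, all its points satisfy $F_v(u_k)-F_v^\star\ge\delta\,n\ln n/27200$.
\end{itemize}
\end{Theorem}

\begin{proof}
We regard a method that has stopped as repeating its last point.

(i) Take $u_0=0$, write $u=(t,y)\in\R\times\R^{n-1}$, and put $K^2=BL\delta/4$. For $\|v\|\le1$, let
\[
f_v(u)=\frac L8(t+v\T y)^2+Kt+\frac\mu2\|u\|^2 .
\]
These quadratics belong to the class and share their value and gradient at $0$. They differ from $f_0$ by at most $\delta/2$ at the FFD points. Also, $f_0\ge-2K^2/L$.

Run the method on exact values of $f_0$, and write $u_k=(t_k,y_k)$. Set
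\begin{align*}
a_k&=\frac2\delta\bigl(f_0(u_k)-f_0(u_{k+1})\bigr),\\
\Psi_k(v)&=\frac2\delta\max_\pm\,(f_{\pm v}-f_0)(u_k)=\frac L{2\delta}|t_k|\,|v\T y_k|+\frac L{4\delta}(v\T y_k)^2 .
\end{align*}
Then $a_k\ge0$ and $\sum_ka_k\le4K^2/(L\delta)=B$. If $\Psi_j(v)\le2$, then $|(f_{\pm v}-f_0)(u_j)|\le\delta$ for both signs. Lemma~\ref{lem:pert}, applied to both signs, therefore gives \eqref{eq:growth}.

Let $v$ be the unit vector from Lemma~\ref{lem:growth}. The whole sequence $(u_k)$ is then a run of the method on $f_v$ and also on $f_{-v}$, so both functions are nonincreasing along it. Since $f_v+f_{-v}\ge2f_0$, at least one of them never drops below $-2K^2/L$. Say it is $f_v$. On the other hand, $f_v(-s,sv)=-Ks+\mu s^2$, so $f_v^\star\le-K^2/(4\mu)$. Hence
\[
f_v(u_k)-f_v^\star\ge\frac{K^2}{4\mu}-\frac{2K^2}L\ge\frac{K^2}{8\mu}=\frac{\kappa\,\delta\,n\ln n}{512}.
\]
The gradient bound follows from \eqref{eq:PL}.

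(ii) Restrict $v$ to a subspace of dimension $n-1$. Run the method on exact values of $F_0$, and set $\Psi_k(v)=\frac2\delta|(F_v-F_0)(u_k)|$. Since $\|u_k\|$ is nonincreasing, the run enters the ball at most once. Take $a_k=0$ before the entering step, $a_k=LR^2/(20\delta)$ for that step, and $a_k=\frac2\delta(F_0(u_k)-F_0(u_{k+1}))$ afterwards.

Lemmas~\ref{lem:pert} and~\ref{lem:bump} give \eqref{eq:growth}, and $\sum_ka_k\le LR^2/\delta=B$. As in (i), we obtain a unit vector $v$ such that $(u_k)$ is a run on both $F_v$ and $F_{-v}$, and one of them stays nonnegative along it. Its minimum is at most $-LR^2/1700$.
\end{proof}

\begin{Corollary}
The noise floor of monotone methods is $\Theta(\sqrt{L\delta\,n\ln n})$. On strongly convex functions with $\kappa\ge16$, the smallest gap that a monotone method with the FFD initialization \eqref{eq:ffd} can guarantee is $\Theta(\kappa\,\delta\,n\ln n)$.
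\end{Corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{th:upper} and \eqref{eq:PL}. For the first lower bound, translate the ball of Theorem~\ref{th:lower}(ii) away from the initialization points and apply \eqref{eq:PL}. The second lower bound is Theorem~\ref{th:lower}(i).
\end{proof}

\begin{Remark}
Part (ii) shows that a distant start, with ample descent available for learning the function, does not remove the floor. Neither does a final recommendation that is not evaluated: $f_v$ and $f_{-v}$ produce the same data, and $f_v+f_{-v}\ge2f_0$ holds everywhere.
\end{Remark}

\subsection{Extension to Noisy Constraints}

Consider finitely many constraints $c_j(u)\le0$. Each $c_j$ is $L$-smooth and is measured at every evaluated point with noise at most $\delta$. A bound $M>0$ on all $\|\nabla c_j\|$ over the feasible set is known. Given $\epsilon$, let
\[
\rho=\frac\epsilon{2400L},\qquad \mathcal A(u)=\{j:\ c_j(u)\ge-3M\rho-2\delta\}.
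\]

\begin{Assumption}[Constraint Qualification]\label{as:cq}
For every feasible $u$ and all $\lambda_j\ge0$, $j\in\mathcal A(u)$, we have $\|\sum_j\lambda_j\nabla c_j(u)\|\ge\|\nabla f(u)\|\sum_j\lambda_j$.
\end{Assumption}

This is a quantitative Mangasarian--Fromovitz condition. If the usual condition holds on a compact feasible set, then Assumption~\ref{as:cq} holds for small $\epsilon$ and $\delta$ after the constraints are multiplied by a constant. That constant then enters $L$, $M$ and $\delta$. As in \cite{BFB2}, we keep a back-off from the constraints to leave room for excitation.

\begin{Theorem}\label{th:constr}
Let Assumption~\ref{as:cq} hold, let $\epsilon\ge3400\sqrt{nJL\delta}$, and let $c_j(u_0)\le-2M\rho$ for all $j$. There is a method that evaluates only feasible points, decreases $f$ at every evaluation after the initialization, and stops after $O(nJL\Delta/\epsilon^2)$ evaluations at a point $x$ with
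\[
\Bigl\|\nabla f(x)+\sum_{j\in\mathcal A(x)}\lambda_j\nabla c_j(x)\Bigr\|\le\epsilon\qquad\text{for some }\lambda_j\ge0 .
\]
\end{Theorem}

\begin{proof}
Near a constrained optimum, $\nabla f$ may be large while little descent remains. We therefore use a norm that makes moves across level sets long. Let $\eta=\epsilon/6$. For the current estimate $g$ of $\nabla f(x)$, define an inner-product norm and its dual by
\[
|s|_g^2=\|s\|^2+(g\T s)^2/\eta^2,\qquad (|p|^*_g)^2=\min_{\alpha\in\R}\bigl(\|p-\alpha g\|^2+\alpha^2\eta^2\bigr).
\]
Then $|g|_g^*\le\eta$, and all functions remain $L$-smooth in these norms. Lemma~\ref{lem:sweep} thus applies in coordinates that are orthonormal for $|\cdot|_g$. If $|g'-g|^*_g\le\vartheta\eta$ with $\vartheta<1$, the triangle inequality gives $|s|_{g'}\ge(1-\vartheta)|s|_g$, and hence
\begin{equation}\label{eq:norms}
|p|^*_{g'}\le|p|_g^*/(1-\vartheta).
\end{equation}

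The method maintains two properties:
\begin{itemize}
\item[(a)] $c_j(x)\le-2M\rho$ for all $j$;
\item[(b)] the estimates $g$ of $\nabla f(x)$ and $g^j$ of $\nabla c_j(x)$ have errors at most $\eta/20$ in $|\cdot|_g^*$.
\end{itemize}
The Euclidean ball of radius $2\rho$ about any point with property (a) is feasible. In particular, the FFD points are feasible, and \eqref{eq:ffd} gives (b) initially.

{\bf 1. Iteration.} Let $A=\{j:\tilde c_j(x)>-3M\rho-\delta\}\subset\mathcal A(x)$. Let $\bar g$ minimize $|\cdot|^*_g$ over the convex hull of $g$ and the $g^j$, $j\in A$. Stop if $|\bar g|_g^*<\eta/2$. Otherwise, there is a $d$ with $|d|_g=1$ and $p\T d\le-\eta/2$ for all $p$ in the hull. Then $G=-g\T d\ge\eta/2$, so \eqref{eq:hyp} holds, and we perform a sweep.

By (b), the constraints in $A$ decrease along $[x,x^+]$. The others start at or below $-3M\rho$ and rise by at most $M\rho$. Thus (a) holds on the whole segment, and all evaluated points are feasible by Lemma~\ref{lem:sweep}(ii).

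The new estimates have errors at most $15\eta/400$ in $|\cdot|_g^*$. Also, $|g^+-g|_g^*\le(20+1+15)\eta/400=0.09\eta$. By \eqref{eq:norms}, property (b) is preserved. Each sweep is monotone and decreases $f$ by at least $\frac7{16}\eta\rho$, which gives the evaluation count.

{\bf 2. Termination.} Let $\lambda_j$ be the weight of $g^j$ in $\bar g$, and let $\Lambda=\sum_{j\in A}\lambda_j$. By (b) and \eqref{eq:norms}, the same combination of the true gradients has norm at most $0.55\eta/0.95<0.6\eta$ in $|\cdot|^*_{\nabla f(x)}$. Hence, for some $|\alpha|\le0.6$,
\[
\Bigl\|\lambda_0\nabla f(x)+\sum_{j\in A}\lambda_j\nabla c_j(x)\Bigr\|\le0.6\eta,\qquad \lambda_0=1-\Lambda-\alpha\ge0.4-\Lambda .
\]
If $\lambda_0\ge0.1$, divide by $\lambda_0$. Otherwise, $\Lambda>0.3$ and $|\lambda_0|\le\Lambda-0.2$. Assumption~\ref{as:cq} then gives $0.2\|\nabla f(x)\|\le0.6\eta$, and the claim holds with zero multipliers.
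\end{proof}

%=====================================================================
\section{Monotone Optimization Using Duality Constraints}\label{sec:dual}

A zigzag sweep spends many consecutive evaluations in one plane, so its last $n+1$ points generally do not determine a gradient. Dual schemes require that they always do. Let $\U_k=\{u_{k-n},\dots,u_k\}$. If this set is poised, that is, affinely independent, let $g_k$ be the gradient of the affine function that interpolates the measurements on it.

We recall two bounds from \cite{MCB,MB}. The radial bound $T_r(\U_k)$ is $L$ times the circumradius of $\U_k$. The l-min bound $N_l(\U_k)$ is the largest error that noise can cause in $g_k$. In terms of the barycentric coordinates $\lambda_j(\cdot)$ of $\U_k$,
\begin{equation}\label{eq:Nl}
N_l(\U_k)=\max_{|\nu_j|\le\delta}\Bigl\|\sum_j\nu_j\nabla\lambda_j\Bigr\|\ \ge\ \delta\Bigl(\sum_j\|\nabla\lambda_j\|^2\Bigr)^{1/2},
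\end{equation}
where the inequality follows by averaging the square over random signs. The duality constraint of Algorithm~1a in \cite{MB} reads
\begin{equation}\label{eq:duality}
T_r(\U_{k+1})+N_l(\U_{k+1})\le\max\bigl\{\|g_k\|/4,\ 2\sqrt{nL\delta}\bigr\}.
\end{equation}

\subsection{The Tilted Staircase}

Algorithm~\ref{alg:stair} changes the inputs in cyclic order and tilts each step slightly toward the estimated descent direction. The tilt is small enough to preserve the geometry of $\U_k$ and large enough to guarantee descent.

\begin{algorithm}[ht]
\caption{Tilted Staircase}\label{alg:stair}
\begin{description}
\item[Initialization:] Set $h=\epsilon/(45Ln)$, $\theta=1/(2\sqrt n)$, and $i(k)=1+(k\bmod n)$. Evaluate at $u_{-n},\dots,u_0$, where $u_{k+1}-u_k=he_{i(k)}$ for $-n\le k<0$. Set $k=0$.
\item[1.] Compute $g_k$ from $\U_k$. Stop if $\|g_k\|<\frac45\epsilon$.
\item[2.] Choose $\varsigma_k\in\{-1,1\}$ with $\varsigma_k\,g_k\T e_{i(k)}\le0$, and set $d_k=-g_k/\|g_k\|$.
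\item[3.] Evaluate at $u_{k+1}=u_k+h(\varsigma_ke_{i(k)}+\theta d_k)$. Set $k\leftarrow k+1$ and go to Step~1.
\end{description}
\end{algorithm}

\begin{Theorem}\label{th:stair}
Let $\epsilon\ge43\,n^{3/4}\sqrt{L\delta}$. Algorithm~\ref{alg:stair} is monotone, all sets $\U_k$ are poised, and every step satisfies \eqref{eq:duality}. Moreover, $\|g_k-\nabla f(u_k)\|\le\epsilon/5$ for all $k$. If $f$ is bounded below, the algorithm stops after at most $900\,n^{3/2}L\Delta/\epsilon^2$ evaluations, with $\|\nabla f(u_k)\|\le\epsilon$.
\end{Theorem}

\begin{proof}
Write $s_j=u_{j+1}-u_j$, and put $\varsigma_j=1$ and $d_j=0$ for $j<0$. Let $S=[s_{k-n},\dots,s_{k-1}]$. The matrix $S/h$ differs from a signed permutation matrix by a matrix of Frobenius norm at most $\theta\sqrt n=\frac12$. Hence $\|S\|\le3h/2$ and $\|S^{-1}\|\le2/h$, and $\U_k$ is poised.

Every point of the polygonal path through $\U_k$ has the form $u_k-S\alpha$ with $\alpha\in[0,1]^n$. It thus lies within $\frac32h\sqrt n$ of $u_k$. Integrating $\nabla f$ along each edge shows that the error $\xi=g_k-\nabla f(u_k)$ satisfies
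\[
|\xi\T s_j|\le r:=2\delta+\tfrac94L\sqrt n\,h^2,\qquad k-n\le j<k .
\]
Consequently,
\[
\|\xi\|\le E:=\frac{2\sqrt n\,r}h=\frac{4\sqrt n\,\delta}h+\frac92Lnh\le\frac\epsilon{10}+\frac\epsilon{10}.
\]
This also gives $\|\nabla f(u_k)\|\le\epsilon$ at termination.

The first term of $E$ bounds $N_l$. The second bounds the truncation error of every $L$-smooth function, including $\frac L2\|u\|^2$, for which this error equals $T_r$. These bounds hold for every index, and $E\le\|g_k\|/4$ whenever a step is taken. This proves \eqref{eq:duality}.

To prove descent, note that the new step nearly repeats the oldest one, up to sign:
\[
\|s_k-\varsigma_k\varsigma_{k-n}s_{k-n}\|\le2h\theta .
\]
Since $h\theta E=r$, we get $|\xi\T s_k|\le3r$. Also, $g_k\T s_k\le-h\theta\|g_k\|$ and $\frac L2\|s_k\|^2\le r/2$. Therefore,
\[
f(u_{k+1})-f(u_k)\le-h\theta\bigl(\|g_k\|-\tfrac72E\bigr)\le-\frac{h\theta\epsilon}{10}=-\frac{\epsilon^2}{900Ln^{3/2}} .\qedhere
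\]
\end{proof}

\subsection{Optimality of the Exponent}

The next theorem uses only a weak form of the noise part of the duality constraint. It applies even to methods that remember all past data.

\begin{Theorem}\label{th:duallower}
Let $G=\frac1{20}n^{3/4}\sqrt{L\delta}$. Consider a monotone method that, for $k\ge n$, moves on from $u_k$ only if $\U_k$ is poised and
\begin{equation}\label{eq:weak}
N_l(\U_k)\le\max\{\|g_k\|,G\}.
\end{equation}
There is a convex $L$-smooth function, bounded below, on whose exact values the method stops although $\|\nabla f\|=G$ at every evaluated point.
\end{Theorem}

\begin{proof}
Rescale so that $L=\delta=1$. Run the method on exact values of $f_0(u)=-G\,d\T u$, where $\|d\|=1$. It suffices to show that this run is finite. Indeed, we can then take $f=f_0+\frac12(d\T u-X)_+^2$ with $X$ large.

Suppose that the run is infinite. Then $\|g_k\|=G$ and $N_l(\U_k)\le G$ for all $k\ge n$. The numbers $x_k=d\T u_k$ are nondecreasing. By Lemma~\ref{lem:pert},
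\begin{equation}\label{eq:test}
p(u_{k+1})-p(u_k)\le G\,(x_{k+1}-x_k)
\end{equation}
for every $1$-smooth $p$ with $|p|\le1$ at all points measured up to $u_k$.

Let $b=\lfloor n/2\rfloor\ge n/3$, so that $G\le b^{3/4}/8$. Put
\[
D_i=x_{(i+1)b}-x_{ib},\qquad t=\frac{2\sqrt b}{5G}.
\]
For $(i+1)b\le k<(i+2)b$, let $t_k$ be the distance from $u_{k+1}$ to the affine hull of $u_{ib},\dots,u_k$. All these points belong to $\U_{ib+n}$. In that simplex, the barycentric coordinate of $u_{k+1}$ has gradient norm at least $1/t_k$. By \eqref{eq:Nl}, the sum of $t_k^{-2}$ over these $b$ indices is at most $G^2$. Hence at least $b/2$ of them satisfy $t_k\ge t$, and we call those {\it wide}. We now apply \eqref{eq:test} to three perturbations.

{\bf 1.} For wide $k$, we have $\|u_{k+1}-u_k\|\ge t$. Choose $\|w\|\le1$ with $w\T(u_{k+1}-u_k)=\min\{1,t\}$, and take $p(u)=\sin(w\T(u-u_k))$. Since $\sin s\ge\frac45s$ on $[0,1]$, summing \eqref{eq:test} over the wide indices gives
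\[
D_{i+1}\ge\frac{2b}{5G}\min\{1,t\}\ge t ,
\]
where we used $2b/(5G)\ge\max\{1,t\}$. Thus $x_k\to\infty$. From now on, let $i\ge1$ be so large that all points measured before $u_{ib}$, including the initialization, satisfy $d\T u\le x_{ib}$.

{\bf 2.} For wide $k$, choose an affine function $\ell$ with $\|\nabla\ell\|\le1$ that vanishes at $u_{ib},\dots,u_k$ and equals $t$ at $u_{k+1}$. Let $\psi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Take
\[
p(u)=\frac{D_i^2}{10}\;\psi\Bigl(\frac{d\T u-x_{ib}}{D_i}\Bigr)\sin\frac{\ell(u)}{D_i}.
\]
This function is $1$-smooth, since $|\psi|\le1$, $|\psi'|\le\frac32$ and $|\psi''|\le6$. It vanishes at every point measured so far: the factor $\psi$ vanishes at the older points, and the sine at the recent ones. Since $x_{k+1}\ge x_{ib}+D_i$ and $t\le D_i$, we have $p(u_{k+1})\ge\frac2{25}D_it$. Summing over the wide indices gives
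\[
D_{i+1}\ge\frac{bt}{25G}D_i=\frac{2b^{3/2}}{125G^2}D_i\ge\frac{128}{125}D_i .
\]

{\bf 3.} For $k\ge ib$, the function $p(u)=\frac12(d\T u-x_k)_+^2$ also vanishes at all points measured up to $u_k$. It gives $x_{k+1}-x_k\le2G$, so $D_i\le2bG$. This contradicts the geometric growth in Step~2.
\end{proof}

Theorems~\ref{th:stair} and~\ref{th:duallower} together give the following result.

\begin{Corollary}
The noise floor of monotone methods that obey \eqref{eq:weak} is $\Theta(n^{3/4}\sqrt{L\delta})$.
\end{Corollary}

\begin{Remark}
The lower bound only uses $N_l\le G$ on a linear function of slope $G$. It therefore also applies to \eqref{eq:duality} for all $n$ with $G\ge2\sqrt{nL\delta}$. The obstruction comes from combining the two requirements. Cycling through the FFD points keeps $N_l=\sqrt{nL\delta}$ forever, and monotonicity alone permits the accuracy of Theorem~\ref{th:upper}.
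\end{Remark}

%=====================================================================
\section{Monotone Optimization with Gaussian Noise}\label{sec:gauss}

Let the measurements now be $f(u_k)+\sigma\xi_k$, with independent standard normal $\xi_k$. Replication removes the noise floor, and the price of monotonicity appears in the number of evaluations. In this section, methods may be randomized and may fail, and small deteriorations are tolerated. The initialization is replaced by knowledge of $\nabla f(u_0)$.

A run $u_0,\dots,u_T$ is {\it successful} if
\[
f(u_k)\le f(u_j)+\tau\quad\text{for all }j<k,\qquad\text{and}\qquad f(u_T)-f^\star\le\epsilon_f .
\]
Let $T^\star$ be the least $T$ for which some method succeeds with probability at least $1/2$ on every $L$-smooth, $(L/4)$-strongly convex $f$ with $f(u_0)-f^\star\le\Delta$.

\begin{Theorem}\label{th:gauss}
Let $n\ge25$, $\ 0<\epsilon_f\le\min\{\sigma,\Delta/1000\}$, and $0\le\tau\le\epsilon_f/\sqrt n$. With $\Gamma=\ln(n\sigma\Delta/\epsilon_f^2)$,
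\[
c\,\frac{n\sigma^2}{(\tau+\epsilon_f/n)^2}\ \le\ T^\star\ \le\ C\,\Gamma^5\frac{n\sigma^2}{(\tau+\epsilon_f/n)^2}.
\]
\end{Theorem}

\begin{proof}
{\bf 1. Lower bound.} The idea is that there are too few distinguishable monotone sequences of values to encode a direction in $\R^n$.

Use $F_v$ with $R^2=3400\epsilon_f/L$, $\|u_0\|=R$, and $v$ uniform on the unit sphere. On the ball $\mathcal B=\{\|u\|\le R\}$, all $F_v$ take values in $I=[-LR^2/40,LR^2/4]$, an interval of length less than $V=1000\epsilon_f$. By Lemma~\ref{lem:bump}, success implies $F_v(u_T)\le-\epsilon_f$, and hence
\[
-\frac{LR}{40}v\T u_T\ge\frac L4\|u_T\|^2+\frac{LR^2}{3400}\ge\frac{LR\|u_T\|}{\sqrt{3400}} .
\]
Success thus implies the event $H_v=\{u_T\ne0,\ -v\T u_T\ge\frac23\|u_T\|\}$.

Let $\eta=18C_0V/n$. By (F2), there is a set $\mathcal C$ of at most $e^{n/18}$ sequences such that every nonincreasing sequence in $I^T$ is within $\eta\sqrt T$ of one of them. On a successful run, the running minimum of $F_v(u_0),\dots,F_v(u_k)$ is nonincreasing, lies in $I$, and is within $\tau$ of $F_v(u_k)$. Hence, for some $q\in\mathcal C$,
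\begin{equation}\label{eq:fit}
\sum_{k=1}^TY_k^2\le S:=T(\tau+\eta)^2,\qquad Y_k=(F_v(u_k)-q_k)\,\mathbf 1\{u_k\in\mathcal B\}.
\end{equation}
Let $H_{v,q}$ be the event that both $H_v$ and \eqref{eq:fit} hold.

Let $P_v$ be the law of the run on $F_v$. Let $Q_q$ be its law when the $k$th measurement has mean $q_k$ if $u_k\in\mathcal B$, and mean $F_0(u_k)$ otherwise. This law does not depend on $v$. In terms of the noise variables under $Q_q$, the density $Z=dP_v/dQ_q$ satisfies
\[
Z^2\exp\Bigl(-\sum_k\frac{Y_k^2}{\sigma^2}\Bigr)=\exp\Bigl(\sum_k\frac{2Y_k\xi_k}\sigma-\sum_k\frac{2Y_k^2}{\sigma^2}\Bigr).
\]
The right side has mean one under $Q_q$, because $Y_k$ is determined before $\xi_k$ is drawn. By the Cauchy--Schwarz inequality,
\[
P_v(H_{v,q})\le e^{S/(2\sigma^2)}\,Q_q(H_v)^{1/2}.
\]
By (F3), the average of $Q_q(H_v)$ over $v$ is at most $e^{-2n/9}$. Summing over $q$ and averaging over $v$ with Jensen's inequality gives
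\[
\frac12\le\exp\Bigl(\frac S{2\sigma^2}+\frac n{18}-\frac n9\Bigr).
\]
Since $\ln2\le n/36$, we obtain $T\ge n\sigma^2/(18(\tau+\eta)^2)$.

{\bf 2. Upper bound for $\tau\le\epsilon_f/n$.} Use the method of Theorem~\ref{th:upper} with $\epsilon^2=L\epsilon_f/2$ and $\delta=\epsilon^2/(320^2nJL)$. Suppose first that all errors are at most $\delta$. By \eqref{eq:PL}, the final gap is at most $\epsilon_f$. By \eqref{eq:gain}, each sweep multiplies the gap by at most $1-\frac1{560}$, and a sweep starts only when the gap is at least $\epsilon_f/560$. There are thus $O(\Gamma)$ sweeps and $O(n\Gamma^2)$ distinct points.

Average $O(\Gamma\sigma^2/\delta^2)$ consecutive measurements at each point. By a union bound, all errors are then at most $\delta$ with probability at least $1/2$. The total is $O(\Gamma^5n^3\sigma^2/\epsilon_f^2)$. Here and below, the run is cut off at the budget, or padded by repeating its last point.

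{\bf 3. Upper bound for $\tau>\epsilon_f/n$.} Keep the same outer iteration, with $G=\|g\|$ and $\rho=G/(200L)$, but replace the sweep as follows. Let
\[
z=x+\tfrac12\rho d,\qquad h=\min\Bigl\{\frac\rho4,\ \frac{\tau}{G}\sqrt{\frac n{C_1\Gamma}}\Bigr\}.
\]
Evaluate at $z\pm hw_l$ for $N$ independent uniform unit vectors $w_l$, and then at $x^+=x+\rho d$. Set
\[
g^+=\frac n{2hN}\sum_{l=1}^N\bigl(\tilde f(z+hw_l)-\tilde f(z-hw_l)\bigr)w_l .
\]
This is the classical sphere estimator \cite{FKM}. By the divergence theorem, its mean is the average of $\nabla f$ over the ball of radius $h$ about $z$, which is within $L\rho$ of $\nabla f(x^+)$.

By \eqref{eq:seg}, $f$ is $\frac54G$-Lipschitz on that ball. Hence (F4) gives
\[
\mathbb E\|g^+-\mathbb Eg^+\|^2\le C\,(nG^2+n^2\sigma^2/h^2)/N .
\]
Since $G\rho\ge c\epsilon_f\ge c\tau\sqrt n$, we have $(hG)^2\ge c\tau^2n/(C_1\Gamma)$. By Chebyshev's inequality, $N=O(C_1\Gamma^2n\sigma^2/\tau^2)$ ensures $\|g^+-\nabla f(x^+)\|\le15L\rho$ in all $O(\Gamma)$ stages, with probability at least $3/4$. On this event, the proof of Theorem~\ref{th:upper} applies to the points $x$, and the final gap is at most $\epsilon_f$.

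It remains to check the tolerance. The values on the sphere differ from $f(z)$ by at most $\frac5{16}G\rho$, whereas $f(x)-f(z)$ and $f(z)-f(x^+)$ are at least $\frac7{16}G\rho$. They therefore lie between $f(x^+)$ and $f(x)$. By (F4), each of them is within $\tau/2$ of the spherical mean, except with probability $2e^{-cC_1\Gamma}$. The total number of evaluations is $O(C_1\Gamma^3n\sigma^2/\tau^2)\le C_1e^{C\Gamma}$. For a large absolute constant $C_1$, a union bound shows that the tolerance is violated with probability at most $1/4$.
\end{proof}

\begin{Remark}
Up to logarithms, $T^\star$ is $n^3\sigma^2/\epsilon_f^2$ for all $\tau\le\epsilon_f/n$. It falls to the unrestricted order $n^2\sigma^2/\epsilon_f^2$ of \cite{Shamir} at $\tau=\epsilon_f/\sqrt n$.
\end{Remark}

%=====================================================================
\section{Conclusions}\label{sec:concl}

We have shown that, after an initialization, a noisy function can be optimized from its values alone with every experiment improving on the previous one, and without violating noisy constraints. The price has been determined in three settings. Under bounded noise, the attainable gradient norm has order $\sqrt{L\delta\,n\ln n}$. A duality constraint on the last $n+1$ points raises it to $n^{3/4}\sqrt{L\delta}$. Under Gaussian noise, the number of evaluations grows by a factor of $n$, up to logarithms.

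The results have some limits. The constants have not been optimized, so the separations concern growth in $n$. For the few inputs typical of RTO, the accuracy guarantee of Algorithm~\ref{alg:stair} is better than that of Theorem~\ref{th:upper}. The lower bounds for bounded noise concern deterministic, exactly monotone methods, while Theorem~\ref{th:gauss} allows randomization, failure and a tolerance. Finally, Algorithm~\ref{alg:stair} obeys the duality constraint of \cite{MB} but selects its step by an explicit rule. Convergence of the model-minimizing step used there is not proved here. That question, a dual scheme for constrained problems, and the treatment of unknown $L$ and $\delta$ remain open.

\end{document}
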